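# A short proof of the strong uniform consistency of the relative error regression estimator for censored time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a lifetime observed under random right censoring, together with a $d$-dimensional covariate $X$. For $\alpha$-mixing data, Bouhadjera and Ould Saïd (2019) gave an almost sure uniform rate for the kernel estimator of the relative error regression. We derive this rate from one elementary maximal inequality, which controls both the kernel sums and the Kaplan–Meier weights. The only result quoted from mixing theory is the covariance inequality for bounded variables, and none is quoted from survival analysis. The proof also allows smaller bandwidths.

## 1 Introduction

Let $T>0$ be a survival time and $X\in\mathbb R^d$ a covariate. When large outliers are expected, one may predict $T$ by minimizing the relative loss $\mathbb E[(T-m(X))^2/T^2\mid X]$. By Park and Stefanski (1998), the minimizer is
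$$m(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.$$

For censored $\alpha$-mixing data, Guessoum and Ould Saïd (2010) obtained a uniform rate for ordinary kernel regression. Bouhadjera and Ould Saïd (2019), hereafter [BO], carried their method over to $m$. Later treatments include Bouhadjera et al. (HAL-03771999) and Khardani et al. (2024). We have not examined the proofs in these last two papers, and we compare with the first two.

That method rests on two substantial theorems. The Fuk–Nagaev inequality for mixing sequences (Rio, 2000) is applied at each point of a net, after the covariances have been split as in Masry (1986). Its polynomial remainder is multiplied by the size of the net, so the mesh, the bandwidth and the mixing rate must be balanced against each other. The censoring is handled by a law of the iterated logarithm for the Kaplan–Meier estimator, taken from Cai (2001).

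Here we use neither theorem, and we need neither the splitting nor the balancing. The main observation is that tripling a threshold squares the probability of exceeding it, up to a mixing error that is paid once for a whole family of sums. Alternating this step with a union bound shows that a family of any polynomial size costs only a constant factor in the threshold. A crude net therefore suffices. The same inequality, followed by a telescoping sum, controls the Kaplan–Meier weights.

The squaring step is that of Hoffmann-Jørgensen (1974); see Peligrad (1985) for $\varphi$-mixing sequences. Stopping arguments with an additive $\alpha$-mixing error appear in the Ottaviani inequalities of Bücher (2015) and Dedecker et al. (2026). We do not know an earlier use of the alternation to remove the size of the net. Our bound for a single sum uses Bernstein's blocks and the usual exponential martingale. The telescoping identity is a discrete form of the Duhamel equation (Gill, 1980), written for inverse censoring weights (see Satten and Datta, 2001). The bias computation and the final decomposition are standard and are as in [BO].

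Section 2 describes the model, Section 3 states the hypotheses and the theorem, and Section 4 contains the proofs. For simulations of the estimator we refer to [BO].

## 2 Presentation of the model

The sequence $(X_i,T_i)$ is stationary with marginal density $f_{X,T}$, and $F$ is the distribution function of $T_i$. The censoring times $C_i\ge0$ form a stationary sequence, independent of the first one, with survival function $\bar G=1-G$. We observe $X_i$ and
$$Y_i=T_i\wedge C_i,\qquad \delta_i=\mathbf 1_{\{T_i\le C_i\}},\qquad 1\le i\le n.$$
Since $F$ is continuous, almost surely no $T_i$ equals a $C_j$ or an atom of $G$.

For $\ell=1,2$, put $r_\ell(x)=\int t^{-\ell}f_{X,T}(x,t)\,dt$, so that $m=r_1/r_2$.

We rank the observations from the largest down, $Y_{[1]}\ge\dots\ge Y_{[n]}$, and use the subscript $[k]$ for the accompanying variables. The estimator of Kaplan and Meier (1958) is then
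$$\bar G_n(t)=\prod_{k:\,Y_{[k]}\le t}\Big(1-\frac{1-\delta_{[k]}}{k}\Big).$$
In [BO] it is set to zero from $Y_{[1]}$ on. We keep the product at $Y_{[1]}$, since otherwise $\widehat m$ below is undefined whenever $\delta_{[1]}=1$.

Let $K$ be a probability density on $\mathbb R^d$, let $h=h_n\to0$, and write $K_i(x)=K((x-X_i)/h)$. Define
$$\widehat r_\ell(x)=\frac1{nh^d}\sum_{i=1}^n\frac{\delta_iY_i^{-\ell}}{\bar G_n(Y_i)}K_i(x),\qquad \widehat m(x)=\frac{\widehat r_1(x)}{\widehat r_2(x)},$$
where terms with $\delta_i=0$ are zero. The pseudo-estimator $\tilde r_\ell$ is the same sum with $\bar G$ in place of $\bar G_n$.

**Definition.** The strong mixing coefficient of a sequence $(Z_i)$ at lag $q$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $k\ge1$, $A\in\sigma(Z_i:i\le k)$ and $B\in\sigma(Z_i:i\ge k+q)$.

As in [BO], the coefficients of $(C_i)$ and of $(Y_i,\delta_i,X_i)$ are at most $\alpha(q)=O(q^{-\nu})$, where $\nu>3$. We use the following inequality of Ibragimov (1962). If the real variables $\xi$ and $\zeta$ are measurable with respect to the two $\sigma$-algebras above, and the coefficient at lag $q$ is at most $\alpha(q)$, then
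$$|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(q)\|\xi\|_\infty\|\zeta\|_\infty.\tag{2.1}$$

## 3 Hypotheses and main result

Let $\mathcal C\subset\mathbb R^d$ be a compact set on which $m$ is defined, that is, on which $r_2>0$. Let $\tau$ be the right endpoint of $F$. As in [BO], we assume that $\tau<\infty$, that $\bar G(\tau)>0$, and that $T^{-1}$ and $T^{-2}$ are bounded by a constant. The hypotheses keep the labels they have there.

- **H3.** For some $c,\psi>0$, $\ h_n^d\ge c\,n^{\frac{\gamma(3-\nu)}{\gamma(\nu+1)+2\gamma+1}+\psi d}$.
- **K1.** $K$ is bounded, and $|K(z)-K(z')|\le\|z-z'\|^\gamma$ for all $z,z'$, where $\gamma>0$.
- **K2.** $\int\|t\|K(t)\,dt<\infty$.
- **D1.** For some $L$, $\ |r_\ell(u)-r_\ell(x)|\le L\|u-x\|$ for all $x\in\mathcal C$, all $u$ and $\ell=1,2$.
- **D3.** For $i\ne j$, the pair $(X_i,X_j)$ has a density $f_{i,j}$, and $\sup_{i\neq j}\sup_{u,v}|f_{i,j}(u,v)-f_X(u)f_X(v)|<\infty$.

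### 3.1 Some comments on the hypotheses

Hypotheses H1, H2, K3 and D2 of [BO] need not be assumed. Independent censoring, $h_n\to0$ and the positivity of the denominator are used tacitly in [BO], and are stated in Guessoum and Ould Saïd (2010).

In [BO], the bounds in K1, D1 and D3 are printed for arguments in $\mathcal C$. The estimator also involves observations outside $\mathcal C$, and the proofs of their Lemmas 1 and 4 apply these bounds at points such as $(x-X_i)/h$ and $x-ht$, $t\in\mathbb R^d$. We have stated them as they are used. In particular, D1 is the mean value inequality that [BO] draws from continuous differentiability, and it holds for every bounded $C^1$ function. If $K$ has compact support, our proof uses D1 and D3 only for $u,v$ near $\mathcal C$.

### 3.2 Bandwidth selection

Since $\frac{\gamma(\nu-3)}{\gamma(\nu+3)+1}<\frac{\nu-3}{\nu+1}$, hypothesis H3 implies
$$nh_n^d\ge c\,n^\theta\quad\text{for some }c>0\text{ and }\theta>\frac4{\nu+1}.\tag{3.1}$$
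This is all that we use of H3. It admits the choice $h_n=(\log n/n)^{1/(d+2)}$, which balances the two terms below, as soon as $\nu>2d+3$.

**Theorem 1.** *Assume K1, K2, D1, D3, and either H3 or the weaker condition (3.1). Then*
$$\sup_{x\in\mathcal C}|\widehat m(x)-m(x)|=O_{a.s.}\Bigg(\sqrt{\frac{\log n}{nh_n^d}}\Bigg)+O(h_n)\qquad\text{as }n\to\infty.$$

**Remark 1.** This contains Theorem 1 of [BO], whose bound has the additional term $(\log n/(nh_n^{2d/\nu}))^{1/2}$. Every $\psi>0$ is allowed, so the lower bound on $\psi$ in Remark 2 of [BO] is unnecessary.

## 4 Technical lemmas and proofs

The proof consists of four lemmas, all under the hypotheses of Theorem 1. We write $\lesssim$ for an inequality that holds up to a nonrandom constant for all large $n$, uniformly in $x\in\mathcal C$ and in the indices involved. For random quantities it is meant almost surely.

Fix $\beta$ with $2/(\nu+1)<\beta<\theta/2$. Since $h\to0$, we have $\beta<1/2$. Put
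$$N=nh^d,\qquad \varepsilon_n=\sqrt{\frac{\log n}N},\qquad g=\frac1{\bar G},\qquad b(v)=\sqrt{v\log n}+n^\beta .$$
Then $1\le g\le g(\tau)$ on $[0,\tau]$, and (3.1) gives
$$\varepsilon_n\to0,\qquad b(N)+n^\beta\log n\lesssim N\varepsilon_n.\tag{4.1}$$

**Lemma 1.** *For $\ell=1,2$, $\ \sup_{\mathcal C}|\mathbb E\tilde r_\ell-r_\ell|\lesssim h$.*

*Proof.* Independent censoring gives $\mathbb E[\delta_i\,g(T_i)\mid X_i,T_i]=1$. Hence $\mathbb E\tilde r_\ell(x)=\int K(t)\,r_\ell(x-ht)\,dt$. By D1 this differs from $r_\ell(x)$ by at most $Lh\int\|t\|K(t)\,dt$. ∎

The next lemma is the only concentration estimate that we need.

**Lemma 2.** *Let $(Z_i)$ have mixing coefficients at most $\alpha(\cdot)$, and let $A\ge1$. Let $\mathcal U$ be a family of at most $n^A$ vectors $U=(U_1,\dots,U_n)$, where $U_i$ is a centred function of $Z_i$ and $|U_i|\le A$. Put $v(U)=\sum_{i,j}|\operatorname{Cov}(U_i,U_j)|$. For $n\ge n_0$, with probability at least $1-4n^{-1-\kappa}$,*
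$$\Big|\sum_{i=1}^nU_i\Big|\le c_0\,b(v(U))\qquad\text{for all }U\in\mathcal U.$$
*The positive constants $c_0,\kappa,n_0$ depend only on $\alpha(\cdot)$, $\nu$, $\beta$ and $A$.*

*Proof.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil n^\beta/\log n\rceil$, the last one possibly shorter. It suffices to bound the sum over the odd blocks from above, outside an event of probability $n^{-1-\kappa}$. The even blocks and the vectors $-U$ are treated in the same way.

Let $B_1(U),\dots,B_s(U)$ be the sums of $U$ over the odd blocks, each divided by $\sqrt{v(U)/\log n}+Aq$. Then
$$\mathbb EB_j=0,\qquad|B_j|\le1,\qquad\sum_j\mathbb EB_j^2\le\log n,$$
and we must bound $\sum_jB_j$ by a constant times $\log n$. Choose $\kappa\in(0,1)$ with $\kappa<\beta(\nu+1)-2$. Then
$$s\,\alpha(q)\lesssim nq^{-\nu-1}=o(n^{-1-\kappa}).$$
For $\mathcal V\subset\mathcal U$, let $p(\mathcal V,u)$ be the probability that $\sum_{j\in I}B_j(U)>u$ for some $U\in\mathcal V$ and some interval $I\subset\{1,\dots,s\}$.

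*One vector.* Put $\varphi_j=\mathbb E[e^{B_j}\mid B_1,\dots,B_{j-1}]$. For each interval $I$, the product $\prod_{j\in I}(e^{B_j}/\varphi_j)$ has mean one. By Markov's inequality, all these products are at most $n^4$ outside an event of probability $n^{-2}$. Since $\log\varphi_j\le\varphi_j-1$ and $\mathbb E\varphi_j\le1+\mathbb EB_j^2$, we then have, for every $I$,
$$\sum_{j\in I}B_j\le5\log n+\sum_{j=1}^s|\varphi_j-\mathbb E\varphi_j|.$$
By (2.1),
$$\mathbb E|\varphi_j-\mathbb E\varphi_j|=\operatorname{Cov}\big(\operatorname{sign}(\varphi_j-\mathbb E\varphi_j),\,e^{B_j}\big)\le4e\,\alpha(q).$$
A second use of Markov's inequality gives, for large $n$,
$$p(\{U\},6\log n)\le n^{-2}+4e\,s\,\alpha(q)\le n^{-1-\kappa}.\tag{4.2}$$

*Squaring.* Fix $\mathcal V$ and $u\ge1$. Call an interval $I$ bad if $\sum_{j\in I}B_j(U)>u$ for some $U\in\mathcal V$. Let $\Gamma_j$ be the event that $j$ is the smallest right endpoint of a bad interval. Let $\Gamma_j'$ be the event that $\{j+1,\dots,s\}$ contains a bad interval.

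If some interval sum exceeds $3u$, then some $\Gamma_j$ occurs. The terms of that sum before $j$ contribute at most $u$, and $B_j\le u$. So the terms after $j$ contribute more than $u$, and $\Gamma'_j$ occurs too. The $\Gamma_j$ are disjoint, with total probability $p(\mathcal V,u)$, and an even block separates the variables defining $\Gamma_j$ from those defining $\Gamma_j'$. Therefore
$$p(\mathcal V,3u)\le\sum_{j=1}^s\big(\mathbb P(\Gamma_j)\mathbb P(\Gamma_j')+\alpha(q)\big)\le p(\mathcal V,u)^2+s\,\alpha(q).\tag{4.3}$$

*Induction.* We claim that $p(\mathcal V,3^k\cdot6\log n)\le n^{-1-\kappa}$ whenever $|\mathcal V|\le\lfloor\sqrt n\rfloor^k$. The case $k=0$ is (4.2). To pass from $k$ to $k+1$, split $\mathcal V$ into at most $\sqrt n$ families of size at most $\lfloor\sqrt n\rfloor^k$. The union bound and (4.3) give, for large $n$,
$$p(\mathcal V,3^{k+1}\cdot6\log n)\le\big(\sqrt n\;n^{-1-\kappa}\big)^2+s\,\alpha(q)\le n^{-1-\kappa}.$$
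The choice $k=\lceil3A\rceil$ covers $\mathcal V=\mathcal U$. ∎

**Lemma 3.** *For $\ell=1,2$, $\ \sup_{\mathcal C}|\tilde r_\ell-\mathbb E\tilde r_\ell|\lesssim\varepsilon_n$.*

*Proof.* Write $N\tilde r_\ell(x)=\sum_iV_i(x)$, where $0\le V_i=\delta_iY_i^{-\ell}g(Y_i)K_i\lesssim K_i\lesssim1$. Since $T_i\le\tau$, Lemma 1 gives $\mathbb EK_i\le\tau^\ell h^d\,\mathbb E\tilde r_\ell\lesssim h^d$. Hence $\operatorname{Var}V_i\lesssim h^d$, and D3 gives $\mathbb E[K_iK_j]\lesssim h^{2d}$ for $i\ne j$. Together with (2.1), this yields
$$|\operatorname{Cov}(V_i,V_j)|\lesssim\min\big(h^{2d},|i-j|^{-\nu}\big)\le h^d|i-j|^{-\nu/2}\qquad(i\ne j).$$
As $\nu>2$, the vector $U(x)=(V_i(x)-\mathbb EV_i(x))_{i\le n}$ satisfies $v(U(x))\lesssim N$.

Take a net in $\mathcal C$ of mesh $n^{-1-1/\gamma}$, with $O(n^{d+d/\gamma})$ points. Lemma 2 and the Borel–Cantelli lemma give $|\sum_iU_i(x)|\lesssim b(N)$ on the net. Since $h\ge1/n$ for large $n$, K1 shows that moving $x$ to the nearest net point changes each $K_i(x)$ by at most $1/n$. It therefore changes $\sum_iU_i(x)$ by $O(1)$. Divide by $N$ and use (4.1). ∎

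**Lemma 4.** *For $\ell=1,2$, $\ \sup_{\mathcal C}|\widehat r_\ell-\tilde r_\ell|\lesssim\varepsilon_n$.*

*Proof.* For $1\le k\le n$, put
$$P_k=\prod_{i=k+1}^n\Big(1-\frac{1-\delta_{[i]}}i\Big),\qquad a_k=\frac1k\sum_{i=1}^k\delta_{[i]}\,g(Y_{[i]}),\qquad\eta_k=\frac{b(k)}k=\sqrt{\frac{\log n}k}+\frac{n^\beta}k.$$
If $\delta_{[k]}=1$, then $\bar G_n(Y_{[k]})=P_k$, because no censored observation is tied with $Y_{[k]}$. We show that the true weight $g(Y_{[k]})$ and the estimated weight $1/P_k$ are then both within $O(\eta_k)$ of $a_k$.

*The true weight.* Condition on the sequence $(T_i)$, which leaves the law of $(C_i)$ unchanged. For $t\in\{0,T_1,\dots,T_n\}$, let $R(t)=\#\{i\le n:T_i>t\}$ and
$$S(t)=\sum_{i:\,T_i>t}\mathbf 1_{\{C_i\ge T_i\}}\,g(T_i),\qquad S'(t)=\sum_{i:\,T_i>t}\mathbf 1_{\{C_i>t\}}\,g(t).$$
Each summand is a bounded function of $C_i$ with conditional mean one. By (2.1), the corresponding centred vectors have $v\lesssim R(t)$. Apply Lemma 2 to these $2n+2$ vectors. Its constants do not depend on $(T_i)$, so its probability bound also holds unconditionally. The Borel–Cantelli lemma gives
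$$|S(t)-R(t)|+|S'(t)-R(t)|\lesssim b(R(t)).\tag{4.4}$$
At $t=0$ this yields $|a_n-1|\lesssim\eta_n$.

Now let $\delta_{[k]}=1$ and $t=Y_{[k]}$. Then $S'(t)=g(t)\,\#\{i:Y_i>t\}\lesssim k$, so (4.4) gives $R(t)\lesssim k+\sqrt{R(t)\log n}+n^\beta$. Hence $R(t)\lesssim k+n^\beta$ and $b(R(t))\lesssim b(k)$. Moreover,
$$S(t)-S'(t)=\sum_{i:\,Y_i>t}\big(\delta_i\,g(Y_i)-g(t)\big)=k\big(a_k-g(t)\big),$$
since observations equal to $t$ would contribute zero to the sum. Thus
$$\delta_{[k]}\,|a_k-g(Y_{[k]})|\lesssim\eta_k.\tag{4.5}$$

*The estimated weight.* For $2\le k\le n$,
$$P_{k-1}a_{k-1}-P_ka_k=\delta_{[k]}\,P_k\,\frac{a_k-g(Y_{[k]})}{k-1}.$$
Indeed, if $\delta_{[k]}=0$, then $P_{k-1}=\frac{k-1}kP_k$ and $a_{k-1}=\frac k{k-1}a_k$. If $\delta_{[k]}=1$, then $P_{k-1}=P_k$ and $(k-1)a_{k-1}=ka_k-g(Y_{[k]})$. Summing the identity, and using (4.5) and $P_k\le P_n=1$, we get
$$|P_ka_k-1|\lesssim\eta_n+\sum_{i=k+1}^n\frac{\eta_i}{i-1}\lesssim\eta_k.\tag{4.6}$$

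Let $k_0=\lceil c_1n^\beta\rceil$, with the constant $c_1$ so large that (4.6) gives $P_ka_k\ge1/2$ for $k\ge k_0$. For these $k$ we have $1/P_k\le2g(\tau)$, and so $|1/P_k-a_k|\lesssim\eta_k$. For $k<k_0$, the definition of $P_k$ gives $P_k\ge P_{k_0}k/k_0$, so both $1/P_k$ and $a_k$ are $\lesssim k_0/k\lesssim\eta_k$. With (4.5), this proves
$$\delta_{[k]}\,\big|1/P_k-g(Y_{[k]})\big|\lesssim\eta_k\qquad(1\le k\le n).$$

*Summation.* By (4.1), $\sum_{k\le N}\eta_k\lesssim\sqrt{N\log n}+n^\beta\log n\lesssim N\varepsilon_n$, and $\eta_k\lesssim\varepsilon_n$ for $k>N$. By Lemmas 1 and 3, $\sum_i\delta_iK_i(x)\le\tau^\ell N\tilde r_\ell(x)\lesssim N$. Since $K$ and $T^{-\ell}$ are bounded,
$$N|\widehat r_\ell(x)-\tilde r_\ell(x)|\lesssim\sum_{k=1}^n\delta_{[k]}K_{[k]}(x)\,\eta_k\lesssim\sum_{k\le N}\eta_k+\varepsilon_n\sum_{i=1}^n\delta_iK_i(x)\lesssim N\varepsilon_n.\qquad∎$$

**Remark 2.** The corresponding step in [BO] uses the rate $\sqrt{\log\log n/n}$ for $\bar G_n$ on all of $[0,\tau]$. Rates up to the endpoint require tail conditions even for independent data (Chen and Lo, 1997). Lemma 4 needs no such condition, because it lets the error $\eta_k$ grow as the number $k$ of individuals at risk decreases.

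*Proof of Theorem 1.* Lemmas 1, 3 and 4 give $\sup_{\mathcal C}|\widehat r_\ell-r_\ell|\lesssim\varepsilon_n+h\to0$ for $\ell=1,2$. The function $r_2$ is continuous and positive on the compact set $\mathcal C$. Hence, almost surely, $\inf_{\mathcal C}\widehat r_2\ge\frac12\inf_{\mathcal C}r_2>0$ for large $n$. Since $0\le m\le\tau$, the result follows from
$$\widehat m-m=\frac{(\widehat r_1-r_1)-m\,(\widehat r_2-r_2)}{\widehat r_2}.\qquad∎$$

## References

1. Bouhadjera F, Ould Saïd E (2019), On the strong uniform consistency for relative error of the regression function estimator for censoring times series model, arXiv:1910.01964.
2. Bouhadjera F et al., Relative error prediction: strong uniform consistency for censoring time series model, HAL archive, hal-03771999.
3. Bücher A (2015), A note on weak convergence of the sequential multivariate empirical process under strong mixing, J. Theoret. Probab., 28: 1028–1037.
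4. Cai Z (2001), Estimating a distribution function for censored time series data, J. Multivariate Anal., 78: 299–318.
5. Chen K, Lo S-H (1997), On the rate of uniform convergence of the product-limit estimator: strong and weak laws, Ann. Statist., 25: 1050–1087.
6. Dedecker J, Kroll M, Merlevède F, Wendler M (2026), The empirical process of strongly mixing data, arXiv:2612.26461.
7. Gill R D (1980), Censoring and Stochastic Integrals, Mathematical Centre Tracts 124, Amsterdam.
8. Guessoum Z, Ould Saïd E (2010), Kernel regression uniform rate estimation for censored data under $\alpha$-mixing condition, Electron. J. Statist., 4: 117–132.
9. Hoffmann-Jørgensen J (1974), Sums of independent Banach space valued random variables, Studia Math., 52: 159–186.
10. Ibragimov I A (1962), Some limit theorems for stationary processes, Theory Probab. Appl., 7: 349–382.
11. Kaplan E L, Meier P (1958), Nonparametric estimation from incomplete observations, J. Amer. Statist. Assoc., 53: 457–481.
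12. Khardani S, Nefzi W, Thabet C (2024), Relative error prediction from censored data under $\alpha$-mixing condition, Theory Stoch. Process., 28(44), no. 1: 34–49.
13. Masry E (1986), Recursive probability density estimation for weakly dependent stationary processes, IEEE Trans. Inform. Theory, 32: 254–267.
14. Park H, Stefanski L A (1998), Relative-error prediction, Statist. Probab. Lett., 40: 227–236.
15. Peligrad M (1985), An invariance principle for $\varphi$-mixing sequences, Ann. Probab., 13: 1304–1313.
16. Rio E (2000), Théorie asymptotique des processus aléatoires faiblement dépendants, Springer, Berlin.
17. Satten G A, Datta S (2001), The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average, Amer. Statist., 55: 207–210.
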